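\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Jn}{\mathsf{Join}}
\newcommand{\Ct}{\mathsf{Cut}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\dist}{dist}

\title[The noise threshold of the Fermat distance]{How large can the parameter of the Fermat distance be? The noise threshold in dimension two}
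\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sample Fermat distance depends on a parameter $\al$. Large values separate clusters better but make the distance noisier, and the noise has been conjectured to grow exponentially with $\al$. For uniform planar samples of size $n$ we find, up to constants, the value of $\al$ at which noise takes over. The coefficient of variation of the distance between two discs tends to zero if and only if $\al=o(n\,\pi(\sqrt n))$, where $\pi$ is the four-arm probability of critical continuum percolation. This threshold lies between two powers of $n$, and below it the relative error is polynomial in $\al$. We also determine the order of the limiting constant $\mu(\al,2)$, and prove consistency for non-uniform densities on surfaces when $\al$ grows like a power of $n$. Along the way we establish Kesten's relation for the correlation length of the Gilbert graph.
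\end{abstract}

\keywords{Fermat distance, metric learning, first-passage percolation, near-critical percolation}
\maketitle

\section{Introduction}

Let $Q_n$ be a sample of $n$ independent points with density $f$ on a $d$-dimensional manifold $\M\subset\R^D$. A \emph{path} is a sequence $(q_1,\dots,q_k)$ of sample points. For $\al>1$, its \emph{cost} is $\sum_j|q_{j+1}-q_j|^\al$.

\begin{defn}[Sample Fermat distance]
For $U,V\subset\R^D$, $D_{Q_n,\al}(U,V)$ is the least cost of a path from $U$ to $V$. We set it to zero if $U$ or $V$ contains no sample point. For points $x,y$, $D_{Q_n,\al}(x,y)$ is the least cost of a path between the sample points closest to them.
\end{defn}

\begin{defn}[Macroscopic Fermat distance]
For $x,y\in\M$, $D^d_\al(x,y)$ is the infimum of $\int_\gamma f^{(1-\al)/d}$ over rectifiable curves $\gamma\subset\M$ from $x$ to $y$.
\end{defn}

When $\al$ is fixed and $\M$, $f$ are regular, almost surely
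\begin{equation}\label{lln}
n^{(\al-1)/d}D_{Q_n,\al}(x,y)\longrightarrow\mu(\al,d)\,D^d_\al(x,y),
\end{equation}
see \cite{HDH,GJS,FBMG}. Here $\mu(\al,d)$ is the time constant of Howard and Newman \cite{HN}, that is, the almost sure limiting cost per unit length in a Poisson process of intensity one.

Chazal, Ferraris, Groisman, Jonckheere, Pascal and Sapienza \cite{CFG} asked how $\al$ should be chosen. They showed that clusters are separated once $\al$ exceeds a constant $\al_0$, and observed that performance drops again for large $\al$. For $d=1$ they computed the asymptotic coefficient of variation, which is $2^\al/\sqrt n$ up to factors polynomial in $\al$. For $d\ge2$ they conjectured exponential growth in $\al/d$, and named the lack of quantitative lower bounds on the distance as the obstacle. The upper end of the window of useful parameters was left open. The convergence results we know of \cite{HN2,LMM,GLMM,GJW} keep $\al$ bounded, so they do not locate it.

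\medskip
{\bf Contributions.} We solve this problem in dimension two for distances between regions. Our main result, Theorem \ref{main}, says that for a uniform sample the distance between two discs concentrates if and only if $\al/\al_n^*\to0$, where
\[
\al_n^*=n\,\pi(\sqrt n)
\]
and $\pi(b)$ is the probability that two distinct critical percolation clusters of radius $b$ approach a given location. This threshold is polynomial in $n$, whereas exponential noise would make it logarithmic. We use regions because the distance between two points has an additional, purely local, source of noise at its ends (Remark \ref{points}).

Secondly, we determine $\mu(\al,2)$ up to absolute constants (Theorem \ref{mu}), and obtain matching upper and lower bounds on the distance that are uniform in $\al$ (Proposition \ref{shape}). Thirdly, we extend \eqref{lln} to polynomially growing $\al$, for distances between shrinking balls on a surface with a Lipschitz density (Theorem \ref{surface}).

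The transition we find is the crossover from weak to strong disorder, which physicists have predicted for optimal paths on lattices \cite{PSHB,BHS,VAS}. The closest rigorous results we know are those of Chayes, Chayes and Durrett \cite{CCD} and Yao \cite{Yao}. They relate the time constant to the correlation length for lattice weights in $\{0,1\}$. In that model any closed edge can be used at unit price. Here only edges whose length is within a factor $1+O(1/\al)$ of the critical one, or shorter, are affordable, and we must show that few of the borderline edges are needed. We also need Kesten's near-critical theory \cite{Kes} in the continuum. Bhattacharjee, Peccati and Yogeshwaran \cite{BPY} proved quasi-multiplicativity at the critical point. We give a short proof that also works near it.

\section{Critical clusters and the limiting constant}

\subsection{Preliminaries}
The letters $c,C$ denote positive constants that never depend on $\al$ or $n$, and $a\asymp b$ means $ca\le b\le Ca$. We write $B(x,a)$ for a closed ball, $A(x;a,b)=B(x,b)\setminus B(x,a)$ and $A(a,b)=A(0;a,b)$. The $t$-offset of a set $U$ is $U^t=\{z:\dist(z,U)\le t\}$.

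The \emph{Gilbert graph} $G_r$ of a planar point set joins the pairs at distance at most $r$, and $G_r[U]$ is the subgraph induced by the points in $U$. Let $\lambda_c$ be the Poisson intensity above which $G_1$ has an infinite component. From now on, $G_r$ is built on a Poisson process $\cP$ of intensity $\lambda_c$ in $\R^2$, and $r\in[1/2,2]$. Thus $r=1$ is critical.

A \emph{crossing} of an annulus is a path in it that comes within distance $2$ of both boundary circles. Let $\pi_r(a,b)$ be the probability that at least two components of $G_r[A(a,b)]$ contain a crossing, with $\pi_r(a,b)=1$ when $b<2a$. This is the graph version of the alternating four-arm probability. We fix $a_0=10^5$, a value of no significance.

\begin{defn}
Put $\pi(b)=\pi_1(a_0,b)$. The \emph{crossover length} and the \emph{noise threshold} are
\[
L(\al)=\inf\{b\ge a_0:\ b^2\pi(b)\ge\al\},\qquad \al_n^*=n\,\pi(\sqrt n).
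\]
\end{defn}

\begin{ppn}\label{reg}
There is $\beta>0$ such that, for $s,\al,n\ge1$,
\[
cs\le L(s\al)/L(\al)\le Cs^{1/\beta},\qquad L(\al_n^*)\asymp\sqrt n.
\]
In particular, $c\al\le L(\al)\le C\al^{1/\beta}$ and $cn^{\beta/2}\le\al_n^*\le C\sqrt n$.
\end{ppn}

This result and all those below are proved in Appendix \ref{proofs}.

\subsection{The correlation length}
At level $r$, call $\bigcup_{q\in\cP}B(q,r/2)$ \emph{occupied} and its complement \emph{vacant}. The edges of $G_r$, drawn as segments, are occupied. Let $\mathsf O_r(x,t)$ be the event that an occupied circuit in $A(x;t,3t/2)$ surrounds $x$, and $\mathsf V_r(x,t)$ the same event for a vacant circuit. The following is Kesten's relation for the Gilbert graph.

\begin{ppn}\label{kesten}
Let $0<\ep\le1/2$ and $L=L(1/\ep)$.
\begin{enumerate}[(i)]
\item If $1\le t\le cL$, then $\P(\mathsf V_{1+\ep}(0,t))\ge c$.
\item For all $t\ge 1$, both $\mathsf O_{1+\ep}(0,t)$ and $\mathsf V_{1-\ep}(0,t)$ have probability at least $1-Ce^{-ct/L}$.
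\end{enumerate}
\end{ppn}

\subsection{The order of the limiting constant}
For large $\al$, an edge of length $1+s/\al$ costs about $e^s$. We will show that at scale $L(\al)$ one can travel using no edge with $s>1$, and only polynomially many in $j$ with $s>-j$. Travelling a distance $L(\al)$ in $\cP$ therefore has a cost of order one.

\begin{thm}\label{mu}
Uniformly in $\al\ge2$,
\[
\mu(\al,2)\asymp\frac{\lambda_c^{\al/2}}{L(\al)}.
\]
\end{thm}

By scaling, the time constant of $\cP$ is $m=\lambda_c^{(1-\al)/2}\mu(\al,2)$, so the theorem says that $m\asymp1/L(\al)$. The law of large numbers sets in right above scale $L(\al)$.

\begin{ppn}\label{shape}
Let $\al\ge2$, $L=L(\al)$, $k\ge C$ and $\Delta=C\sqrt k\log^2k$. With probability at least $1-e^{-c\log^2k}$, the following hold for paths in $\cP$.
\begin{enumerate}[(i)]
\item Every path with ends $p,q\in B(0,2kL)$ costs at least $m|p-q|-\Delta$.
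\item For all $x,y\in B(0,kL)$, some path from $B(x,3L\log^2k)$ to $B(y,3L\log^2k)$ costs at most $m|x-y|+\Delta$. Its edges are shorter than $C\sqrt kL$, and it stays within $k^{4/5}L$ of the segment $[x,y]$.
\end{enumerate}
\end{ppn}

\section{Variability and an upper bound on \texorpdfstring{$\al$}{the power}}

Let $Q_n$ be uniform on $[0,1]^2$ and let $W_1,W_2\subset(0,1)^2$ be disjoint closed discs, on which constants may depend. Write
\[
D_n=D_{Q_n,\al}(W_1,W_2),\qquad \CV_n=\frac{\sqrt{\Var D_n}}{\E D_n}.
\]

\begin{thm}\label{main}
Let $\al=\al_n\ge2$. Then $\CV_n\to0$ if and only if $\al/\al_n^*\to0$. More precisely:
\begin{enumerate}[(a)]
\item If $\al\le c\al_n^*$, then $k:=\sqrt n/L(\al)\ge c'\al_n^*/\al$ for a constant $c'>0$, and
\[
\E\bigg[\Big(\frac{n^{(\al-1)/2}D_n}{\mu(\al,2)\dist(W_1,W_2)}-1\Big)^2\bigg]^{1/2}\le\frac{C\log^2k}{\sqrt k},\qquad \CV_n\le\frac{C\log^2k}{\sqrt k}.
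\]
\item If $\liminf\al/\al_n^*>0$, no deterministic normalization works: there is $p>0$ such that $\P(|D_n/b-1|\ge1/2)\ge p$ for all large $n$ and all $b>0$.
\item If $\al/\al_n^*\to\infty$, then $\CV_n\to\infty$.
\end{enumerate}
\end{thm}

Thus the sample size needed to work with a given $\al$ is of order $L(\al)^2$, which is polynomial in $\al$.

\begin{rem}
It is expected that $\pi(b)=b^{-5/4+o(1)}$, as on the triangular lattice \cite{SW}. This would give $L(\al)=\al^{4/3+o(1)}$ and $\al_n^*=n^{3/8+o(1)}$. We neither prove nor use the value of this exponent.
\end{rem}

\begin{rem}\label{points}
A path between two prescribed points must first leave its starting point. For any $M$, the sample point closest to $x$ has no neighbour within $M/\sqrt n$ with probability bounded below. In that case $n^{\al/2}D_{Q_n,\al}(x,y)\ge M^\al$, so \eqref{lln} fails as soon as $\al\ge c\log n$. This first step behaves like the power $\al/2$ of an exponential variable, whose coefficient of variation is exponential in $\al$. Theorem \ref{main} therefore does not contradict the conjecture of \cite{CFG}, which concerns two points. It shows that in the plane, unlike on the line, no exponential noise is produced along the way.
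\end{rem}

\section{Non-uniform densities on surfaces}

For a Lipschitz density, the weight $f^{(1-\al)/2}$ varies on the scale $1/\al$. Consistency holds when this scale is well above the crossover length $L(\al)/\sqrt n$.

\begin{thm}\label{surface}
Let $\M\subset\R^D$ be a smooth, closed, connected surface, $f$ a positive Lipschitz density on $\M$, and $\delta>0$. Suppose that $\al=\al_n\ge2$ satisfies $\al L(\al)\le n^{1/2-\delta}$, and put $\rho=n^{-\delta/2}/\al$. Then, almost surely,
\[
\sup_{x,y\in\M,\ |x-y|\ge\delta}\bigg|\frac{n^{(\al-1)/2}D_{Q_n,\al}(B(x,\rho),B(y,\rho))}{\mu(\al,2)\,D^2_\al(x,y)}-1\bigg|\longrightarrow0.
\]
\end{thm}

By Proposition \ref{reg}, this covers all $2\le\al\le n^{c}$ for an absolute $c>0$. We prove no converse for non-uniform densities, and our arguments do not extend to $d\ge3$.

\appendix
\section{Proofs}\label{proofs}

\subsection{Tools}
Besides the Mecke formula and the Harris inequality \cite{LP}, we use the following known facts.

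\begin{enumerate}[(T1)]
\item \cite[Theorem 1.1]{ATT} At $r=1$, the probability of an occupied crossing of a rectangle of fixed shape and size at least one is bounded away from $0$ and $1$.
\item \cite{vdB} If $G_r[U]$, with $U$ bounded, joins two given sets with probability $p$, then it joins them by $j$ disjoint paths with probability at most $p^j$.
\item \cite{BKKKL} For an event $E$ in a product of $N$ standard probability spaces, some coordinate has influence at least $c\,\P(E)\P(E^c)\log N/N$. The influence is the probability that, given the other coordinates, $1_E$ is not constant.
\item \cite[Theorem 4.1.1]{Tal} Let $E,E'$ be events in a finite product space. Suppose that each $\omega\in E$ has a set of at most $N$ coordinates, on at least $j$ of which every $\omega'\in E'$ differs from $\omega$. Then $\P(E)\P(E')\le e^{-j^2/4N}$.
\item (Peierls) Let each site of $\Z^2$ be bad with probability at most a small absolute $\delta_0$, with independence between sets at distance over $20$. The probability that some self-avoiding $*$-path of $j$ sites from a given site has $j/2$ bad sites is at most $16^j\delta_0^{cj}\le e^{-j}$. By duality and Menger's theorem, a rectangle with sides of order $j$ then has $cj$ disjoint good lengthwise crossings, with probability at least $1-Ce^{-cj}$. One of them has at most $Cj$ sites.
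\item Suppose two events are increasing in the points of $Z^+$ and decreasing in those of a disjoint set $Z^-$, and one of them depends on no other points. Then they are positively correlated. (Condition on the other points and apply the Harris inequality in $Z^+$, then in $Z^-$.)
\end{enumerate}

Say that $r$ is \emph{$\kappa$-critical up to $R$} if $\mathsf O_r(0,t)$ and $\mathsf V_r(0,t)$ have probability at least $\kappa$ for all $t\in[1,R]$. By (T1), duality and the Harris inequality, $r=1$ is $\kappa_0$-critical at all scales for some $\kappa_0>0$.

Let $U$ be bounded, $t\ge100$ and $s=t/10$. Let $Z$ be the set of points of $s\Z^2$ whose closed cell meets $U$, and define
\[
\Jn_t(U)=\bigcap_{x\in Z}\mathsf O_r(x,s),\qquad \Ct_t(U)=\bigcap_{x\in Z}\mathsf V_r(x,s).
\]
The first event is increasing and the second is decreasing. Both depend only on $\cP\cap U^t$, and both have probability at least $\kappa^{|Z|}$ if $r$ is $\kappa$-critical up to $s$. A curve of diameter at least $t$ that comes within distance $2$ of $U$ must meet one of the circuits. Hence on $\Ct_t(U)$ no path of $G_r$ is such a curve. Circuits around neighbouring grid points intersect, because their interiors overlap and are not nested. Hence on $\Jn_t(U)$, for connected $U$, a single component of $G_r[U^t]$ meets all such paths.

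If $r$ is $\kappa$-critical up to $R$, vacant circuits in disjoint annuli give
\begin{equation}\label{onearm}
\P\big(G_r\text{ joins }B(0,a)\text{ to }B(0,b)^c\big)\le C(a/b)^c,\qquad1\le a\le b\le R.
\end{equation}
By (T2), the number of disjoint paths across an annulus of fixed shape and radius at most $R$ has bounded moments.

\subsection{Near-critical estimates}
In the next three lemmas, constants depend on $\kappa$ but not on $r$ or $R$. Two crossing components of an annulus yield two in every concentric sub-annulus, so $\pi_r$ is monotone in each radius.

\begin{lem}\label{qm}
If $r$ is $\kappa$-critical up to $R$, then $\pi_r(a,b)\asymp\pi_r(a,\rho)\pi_r(\rho,b)$ for $a_0\le a\le\rho\le b\le R$.
\end{lem}

\begin{proof}
We drop the index $r$. The upper bound follows from independence. For the lower bound we follow Kesten's scheme of separation and gluing \cite{Kes}, but explore clusters instead of interfaces.

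Let $\eta\le10^{-4}$ and $h=\eta\rho$. In Steps 1--3, $\rho$ exceeds a large $\rho_0(\eta)$. Fix a finite $\eta/2$-dense subset of the unit circle containing $(\pm1,0)$, and call its dilates by $\rho$ \emph{marks}. Let $z=(z_1,z_2)$ be marks with $|z_1-z_2|\ge100h$, and let $b\ge2\rho$. Define $S_z(\rho,b)$ as the event that there are paths $\gamma_1,\gamma_2$ in $G[A(\rho+h,b)]$ such that
\begin{itemize}
\item $\gamma_i$ joins $B(z_i,3h)$ to $\{|x|\ge b-2\}$;
\item no component of $G[A(\rho,b)]$ meets both $X_1$ and $X_2$, where $X_i=\gamma_i\cup B(z_i,10h)$.
\end{itemize}
For $\rho\ge2a$, the mirror event $S'_z(a,\rho)$ uses paths in $G[A(a,\rho-h)]$ ending in $\{|x|\le a+2\}$, and components of $G[A(a,\rho)]$. Let $\sigma(\rho,b)$ and $\sigma'(a,\rho)$ be the sums over $z$ of the probabilities of these events.

\smallskip\emph{Step 1: separation.} We claim that, with $\delta=C\eta^c$,
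\begin{equation}\label{sep}
\pi(\rho,b)\le\sigma(\rho,b)+\delta\,\pi(2\rho,b),\qquad\pi(a,\rho)\le\sigma'(a,\rho)+\delta\,\pi(a,\rho/2).
\end{equation}
We prove the first bound; the second is symmetric. Put $w=\sqrt\eta\,\rho\ge100h$. To each crossing component $K'$ of $G[A(\rho+h,2\rho)]$ assign, by a fixed rule, a mark $z(K')$ within $3h$ of it. Let $K\supset K'$ be its component in $G[A(\rho,2\rho)]$. Call $K'$ \emph{bad} if, for $z=z(K')$, the graph $G[A(\rho,2\rho)]\setminus K$ joins $B(z,10h)$ to $B(z,w/2)^c$, or $B(z,2w)$ to $B(z,\rho/4)^c$.

The set $K$ determines the components $K'\subset K$ and their marks. By the Mecke formula, given that $K$ is a component, the other points form a Poisson process in $A(\rho,2\rho)\setminus K^r$. Thus \eqref{onearm} bounds the expected number of bad components by $C\eta^c$ times the expected number of crossing components, which is bounded. The existence of a bad component is independent of $\cP\cap A(2\rho,b)$. This accounts for the last term of \eqref{sep}.

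Now suppose that none is bad and that $K_1\ne K_2$ are crossing components of $G[A(\rho,b)]$. Each $K_i$ contains a crossing of $A(\rho+h,b)$, which meets a crossing component $K_i'$ of $G[A(\rho+h,2\rho)]$. With $z_i=z(K_i')$, this gives a path $\gamma_i\subset K_i$ as required. Since $K_1'$ is not bad, $K_2$ avoids $B(z_1,2w)$, and so $|z_1-z_2|\ge w$. A component other than $K_1$ that meets $X_1$ lies in $B(z_1,w/2)$, and hence misses $X_2$. The same holds with the indices exchanged. So no component meets both sets, and $S_z(\rho,b)$ occurs.

\smallskip\emph{Step 2: gluing.} For $4a\le\rho\le b/2$, we claim that
\begin{equation}\label{glue}
\sigma'(a,\rho/2)\,\sigma(\rho,b)\le C_\eta\,\pi(a,b).
\end{equation}
Fix events $S=S_z(\rho,b)$ and $S'=S'_{z'}(a,\rho/2)$. Objects attached to $S'$ carry a prime; in particular $h'=h/2$. Let $U_i$ be the union of $B(z_i,3h)$, $B(z_i',3h')$ and a curve joining them in $A(\rho/2+2h',\rho-2h)$, chosen so that $U_1\cap U_2=\emptyset$. There are finitely many choices of marks, so we can take $t=c_\eta\rho$ with $10t\le\min(h',\dist(U_1,U_2))$. Put $N=A(\rho/2,\rho)$, $V=N\setminus(U_1\cup U_2)^{3t}$ and
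\[
E=\Jn_t(U_1)\cap\Jn_t(U_2)\cap\Ct_t(V).
\]
These three events are independent, so $\P(E)\ge c_\eta$. The event $S$ is preserved by deleting points of $A(\rho,\rho+h)$. It is also preserved by adding a point in $B(z_i,4h)$, since this only merges components that meet $X_i$. The same is true of $S'$. Hence (T6), with $Z^+=(U_1\cup U_2)^t$ and $Z^-=V^t$, gives
\[
\P(S\cap S'\cap E)\ge c_\eta\P(S)\P(S').
\]

On this intersection, $\gamma_i$ and $\gamma_i'$ lie in one component $K_i$ of $G[A(a,b)]$, which is crossing and avoids $V$. An edge of $K_1$ from $A(\rho,b)$ to $N$ ends in some $U_j^{3t}$, and then starts in $B(z_j,10h)$. The analogous statement holds on the inner side, and no edge joins $U_1^{3t}$ to $U_2^{3t}$. Therefore $K_1$ is contained in the union of $N\cap U_1^{3t}$, the components of $G[A(\rho,b)]$ that meet $X_1$, and the components of $G[A(a,\rho/2)]$ that meet $X_1'$. This union misses $\gamma_2$, so $K_1\ne K_2$. Summing over marks gives \eqref{glue}.

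\smallskip\emph{Step 3: a priori bounds.} There is $C_0$, independent of $\eta$, such that
\begin{equation}\label{apriori}
\sigma'(a,\rho)\ge c_\eta(a/\rho)^{C_0},\qquad\sigma(\rho,b)\ge c_\eta(\rho/b)^{C_0},\qquad\pi(a,b)\ge c(a/b)^{C_0}.
\end{equation}
For the first bound, impose $\Jn$ along the horizontal segments $\pm[a/2,3\rho/5]$ and $\Ct$ along the vertical segments $\pm[a/2,2\rho]$. Do so on overlapping dyadic pieces, with $t$ one hundredth of the distance from the piece to the origin. Each piece costs a constant factor. Then impose $\Jn_{h/10}$ along the horizontal segments $\pm[\rho/2,\rho]$, at cost $c_\eta$. This produces $S_z'(a,\rho)$ with marks $(\pm\rho,0)$. The other two bounds follow from the same construction.

\smallskip\emph{Step 4: conclusion.} Fix $\eta$ so that $\delta\le2^{-C_0-1}$. By \eqref{glue} and \eqref{apriori}, $\sigma(\rho,b)\le C(\rho/a)^{C_0}\pi(a,b)$ for $\max(4a,2\rho_0)\le\rho\le b/2$. Iterate \eqref{sep} up to the first $J\ge0$ with $2^J\rho>b/2$, and bound the remainder by \eqref{apriori}:
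\[
\pi(\rho,b)\le\sum_{j<J}\delta^j\sigma(2^j\rho,b)+\delta^J\le C(\rho/a)^{C_0}\pi(a,b).
\]
By monotonicity, the outer inequality holds for all $\rho\in[a,b]$. Iterating inwards, down to radius $\max(2a,\rho_0)\le Ca$, gives in the same way $\pi(a,\rho)\le C(b/\rho)^{C_0}\pi(a,b)$. These two bounds prove the lemma when $\rho/a$ or $b/\rho$ is bounded. They also show that for a smaller $\eta$, \eqref{sep} yields $\pi(\rho,b)\le2\sigma(\rho,b)$ and $\pi(a,\rho/2)\le2\sigma'(a,\rho/2)$. The remaining cases then follow from \eqref{glue}.
\end{proof}

Write $\phi_r(b)=b^2\pi_r(a_0,b)$.

\begin{lem}\label{expo}
\begin{enumerate}[(i)]
\item If $r$ is $\kappa$-critical up to $R$ and $a_0\le a\le b\le R$, then $c(b/a)^\beta\le\phi_r(b)/\phi_r(a)\le Cb/a$, where $\beta=\beta(\kappa)>0$.
\item If every $r$ in an interval $I$ is $\kappa$-critical up to $R$, then $\int_I\phi_r(R)\,dr\le C$.
\end{enumerate}
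\end{lem}

\begin{proof}
\emph{Lower bound in (i).} As in \cite{BR}, we work on a torus, here of side $4b$. Let $E$ be the event that $G_r$ has a non-contractible cycle. Using $\Jn_{b/10}$ along a horizontal loop, and $\Ct_{b/10}$ everywhere, we get $c\le\P(E)\le1-c$. Divide the torus into equal squares of side in $[a/2,a]$, and let $x$ be the centre of one of them. Suppose that $A(x;a,b)$ has at most one crossing component. Each passage of a non-contractible cycle through $B(x,b)$ that visits $B(x,a)$ begins and ends with a crossing. It can thus be rerouted within the annulus without changing the homotopy class, and $E$ does not depend on that square. So every influence is at most $\pi_r(a,b)$, and (T3) gives
\[
\pi_r(a,Ma)\ge cM^{-2}\log M\qquad\text{for }Ma\le R.
\]
For a large fixed $M$, Lemma \ref{qm} yields $\pi_r(a,M^ja)\ge(2M^{-2})^j$. The lower bound follows with $\beta=\log2/\log M$.

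\smallskip\emph{A covariance estimate.} For a component $K$ of $G_r[B(0,b/2)]$, let $\nu(K)$ be the largest number of disjoint paths in $K$ from $B(0,b/4)$ to $B(0,b/3)^c$. Put
\[
F=F_{r,b}=\sum_K(\nu(K)-1)^+.
\]
Since $\nu$ is superadditive when components merge, $F$ is increasing. By (T2), $\E F^2\le C$. Let $b\ge1000a$, $x\in B(0,b/8)$ and $J_x=\Jn_a(B(x,4a))$. Define $F^x$ like $F$, but counting all components that meet $B(x,4a)$ as one. Then $F^x$ is increasing, $F^x\ge F$, and $F^x=F$ on $J_x$. By the Harris inequality,
\[
\Cov(F,1_{J_x})=\E[F^x1_{J_x}]-\E F\,\P(J_x)\ge\P(J_x)\,\E[F^x-F].
\]
With probability at least $\pi_r(a,b)$, two crossings of $A(x;3a,b)$ lie in distinct components of $G_r[A(x;a,b)]$. This event is decreasing in the points of $B(x,2a)$, so by (T6) we can add $\Ct_a(B(x,a))$ at constant cost. The two crossings then lie in distinct components of $G_r[B(x,b)]$, and their initial parts show that $F^x\ge F+1$. Let $\Sigma$ be the sum of $1_{J_x}$ over order $(b/a)^2$ points $x$ whose discs $B(x,5a)$ are disjoint. We have shown that
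\begin{equation}\label{cov}
\Cov(F,\Sigma)\ge c(b/a)^2\pi_r(a,b).
\end{equation}

\smallskip\emph{Upper bound in (i).} We argue in the spirit of \cite{CCFS}. The terms of $\Sigma$ are independent, so the left side of \eqref{cov} is at most $Cb/a$ by Cauchy--Schwarz. Hence $\pi_r(a,b)\le Ca/b$, and Lemma \ref{qm} concludes.

\smallskip\emph{Part (ii).} We may assume that $R$ is large. Take $a=a_0$ and $b=rR/2$, and let $N$ be the number of points in $B(0,b/2)$. By scaling, $\Phi(r)=\E F_{r,rR/2}$ is the mean of $F_{1,R/2}$ at intensity $\lambda_cr^2$. Differentiating the Poisson weights gives $r\Phi'(r)=2\Cov(F,N)$. Since $N-\Sigma$ is increasing, $\Cov(F,N)\ge\Cov(F,\Sigma)\ge c\phi_r(R)$. Integrate over $I$ and use $0\le\Phi\le C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reg}]
Lemma \ref{expo}(i) holds for $r=1$ at all scales. It implies that $L(\al)$ is finite and that $\phi_1(L(\al))\asymp\al$. Applying it again to the pairs $L(\al),L(s\al)$ and $L(\al_n^*),\sqrt n$ gives the result.
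\end{proof}

For $I=[r_-,r_+]\subset[1/2,2]$, call an annulus $A$ \emph{$I$-split} if some graph between $G_{r_-}[A]$ and $G_{r_+}[A]$ has at least two crossing components. Let $\tilde\pi_I(a,b)$ be the probability that $A(a,b)$ is $I$-split, with value $1$ when $b<2a$. The next induction is adapted from Garban, Pete and Schramm \cite{GPS}.

\begin{lem}\label{stab}
There are $c_1,M>0$ such that, if $r\in I$ is $\kappa$-critical up to $R$ and $|I|\phi_r(R)\le c_1$, then $\tilde\pi_I(a,b)\le M\pi_r(a,b)$ for $a_0\le a\le b\le R$.
\end{lem}

\begin{proof}
The case $b\le8a$ follows from \eqref{apriori}. Otherwise, suppose that an intermediate graph has at least two crossing components in $A(a,b)$, while $G_r[A(2a,b/2)]$ has fewer than two. Reset its edges inside $A(2a,b/2)$ to their state in $G_r$, one at a time. At some step, changing an edge $e$ with length in $I$ brings the number of crossing components below two. Without $e$, its ends lie in distinct components. Each of them comes within $2$ of a boundary circle, since otherwise $e$ would not affect the count.

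Let $x\in\Z^2$ be closest to an end of $e$. Then $B(x,3)$ contains two points whose distance is in $I$, which has probability at most $C|I|$. Moreover $A(a,|x|/2)$, $A(x;a_0,|x|/4)$ and $A(2|x|,b)$ are $I$-split whenever their ratio of radii is at least two. These four regions are disjoint, so
\[
\tilde\pi_I(a,b)\le\pi_r(2a,b/2)+C|I|\sum_{2a-1\le|x|\le b/2+1}\tilde\pi_I(a,|x|/2)\,\tilde\pi_I(a_0,|x|/4)\,\tilde\pi_I(2|x|,b).
\]
We use induction on $\lfloor\log_2b\rfloor$ and, for fixed $b$, on $\lfloor\log_2(b/a)\rfloor$. The hypothesis applies to all three factors. Lemma \ref{qm} gives $\pi_r(a,|x|/2)\pi_r(2|x|,b)\le C\pi_r(a,b)$, and Lemma \ref{expo}(i) gives $\sum_x\pi_r(a_0,|x|/4)\le C\phi_r(R)$. The right side is thus at most $(C'+C'M^3c_1)\pi_r(a,b)$. Take $M\ge2C'$ large enough for the initial case, and $c_1=M^{-3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{kesten}]
(i) For bounded $t$, it suffices that $B(0,2t+2)$ be empty. For larger $t\le cL$, consider $\Ct_{t/10}$ of the circle of radius $5t/4$ at level $1$. It has probability at least some $c_2>0$. If $\mathsf V_{1+\ep}(0,t)$ fails, then $G_{1+\ep}$ crosses $A(t,3t/2)$. Delete one at a time its edges longer than $1$ inside $A(1.1t,1.4t)$. If the $\Ct$ event holds, some deletion destroys the last crossing. An end $x$ of that edge is the centre of an $I$-split annulus $A(x;a_0,t/20)$, with $I=[1,1+\ep]$. By the Mecke formula and Lemma \ref{stab}, such an edge exists with probability at most $C\ep\,\phi_1(t)\le C(t/L)^\beta\le c_2/2$.

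(ii) Let $r^*=1\pm\ep$ and $\kappa\le\kappa_0$. Suppose that $r^*$ is $\kappa$-critical up to $R$. By monotonicity, so is every $r$ in the interval $I$ between $1$ and $r^*$. By Lemma \ref{expo}(ii), some $r\in I$ has $\ep\,\phi_r(R)\le C$. By Lemma \ref{expo}(i), for a small $\theta=\theta(\kappa)$, either $\theta R<a_0$ or $\ep\,\phi_r(\theta R)\le c_1$. In the second case, Lemma \ref{stab} gives $\phi_1(\theta R)\le Mc_1/\ep$. In both cases $R\le C(\kappa)L$.

Call \emph{dominant} the occupied set if $r^*>1$, and the vacant set if $r^*<1$. Dominant circuits have probability at least $\kappa_0$ at every scale. Hence, by the above and duality, there is $t_1\le2C(\kappa)L$ such that a dominant curve crosses $A(t_1,3t_1/2)$ with probability at least $1-\kappa$. Circuits of either kind have probability bounded below at bounded scales, so $t_1\to\infty$ as $\kappa\to0$, uniformly in $\ep$.

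For small $\zeta$ and $|x-y|=t_1/4$, say that $x$ is \emph{linked} to $y$ if a dominant curve in $B(x,t_1)$ joins $B(x,\zeta t_1)$ to $B(y,\zeta t_1)$. A curve across the annulus links one of $N(\zeta)$ fixed pairs. All links have the same probability by isotropy, so by the Harris inequality each fails with probability at most $\kappa^{1/N(\zeta)}$. Also, a dominant circuit in $B(x,t_1/10)$ surrounds $B(x,\zeta t_1)$ with probability at least $1-C\zeta^c$.

Call $x\in(t_1/4)\Z^2$ good if it has such a circuit and is linked to its four neighbours. Choosing $\zeta$ and then $\kappa$ small, we can apply (T5). With probability at least $1-Ce^{-ct/t_1}$, good sites form a circuit in the middle third of $A(t,3t/2)$. Their links and circuits contain the required dominant circuit.
\end{proof}

\subsection{Cheap crossings}
In this subsection $\al\ge2$ and $1/\al\le\ep\le1/2$. The next lemma is the key estimate. The idea of classifying edges by the scale on which they are pivotal comes from \cite{GPS}.

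\begin{lem}\label{cheap}
There are absolute constants $K,H_0$ such that, for $t=KL(1/\ep)$, the following has probability at least $1-\delta_0$. The graph $G_{1+\ep}[A(0.9t,1.6t)]$ contains a cycle with non-zero winding number about $0$ and cost at most $H_0(1+\ep)^\al$.
\end{lem}

\begin{proof}
Write $L=L(1/\ep)$. By Proposition \ref{kesten}, for large $K$, with probability at least $1-\delta_0/2$ there is a winding cycle $\gamma_0$ of $G_{1+\ep}$ within distance $1$ of $A(t,3t/2)$. We improve it in stages.

Put $r_0=1+\ep$ and, for $j\ge1$,
\[
r_j=1-2^j\ep,\qquad I_j=[r_j,r_0],\qquad t_j=\theta^jL.
\]
Let $J$ be the last index with $t_J\ge2a_0$, or $J=0$ if there is none. For $1\le j\le J$, Lemma \ref{expo}(i) gives $|I_j|\phi_1(t_j)\le C(2\theta^\beta)^j$, and also $\phi_1(t_j)\ge c$. We can therefore fix $\theta\le1/10$ such that $|I_j|\phi_1(t_j)\le c_1$ and $r_j\ge1/2$ for these $j$.

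Given $\gamma_{j-1}$, with $j\le J$, let $U$ be its $2t_j$-offset. Among the edges of $\gamma_{j-1}$ longer than $r_j$, choose a minimal set $E_j$ such that $\Gamma=G_{r_j}[U]\cup E_j$ contains a winding cycle. Let $\gamma_j$ be such a cycle. Since $2\sum t_j\le L$, all these cycles lie in $A(0.9t,1.6t)$.

Let $e\in E_j$ and let $x$ be one of its ends. The ends of $e$ are not connected in $\Gamma-e$ inside $B(x,t_j)$. Otherwise we could bypass $e$ without changing the winding number, against minimality. On the other hand, $\gamma_j-e$ connects both ends to the outside of this disc. Thus $A(x;a_0,t_j)$ is $I_j$-split.

Let $N_j$ count the edges in $B(0,2t)$ with length in $I_j$ and with this last property. By the Mecke formula and Lemma \ref{stab},
\[
\E N_j\le Ct^2|I_j|\,\pi(t_j)\le C(t/t_j)^2=CK^2\theta^{-2j}.
\]
Let $N_{J+1}$ be the number of points in $B(0,2t)$. Since $t_{J+1}<2a_0$, it obeys the same final bound.

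Stages after the $j$-th introduce only edges shorter than $r_j$. So every edge of $\gamma_J$ longer than $r_j$ belongs to $E_j$, and $\gamma_J$ costs at most $\sum_{j=1}^{J+1}r_{j-1}^\al N_j$. As $\al\ep\ge1$, we have $r_j^\al\le e^{-2^j}$ for $1\le j\le J$. The sum therefore has mean at most $CK^2(1+\ep)^\al$, and Markov's inequality concludes.
\end{proof}

If two edges $pq$ and $p'q'$ intersect as segments, then $|p-p'|+|q-q'|\le|p-q|+|p'-q'|$. So $|p-p'|\le|p-q|$ or $|q-q'|\le|p'-q'|$. A \emph{web} is a finite set of edges whose union is connected in the plane, and its cost is the sum of their costs. We obtain two splicing rules.
\begin{enumerate}[(S1)]
\item If two edges intersect, each end of the first is joined to some end of the second by a path that costs at most the sum of their costs.
\item Any two vertices of a web are joined, through its vertices, by a path that costs at most three times as much as the web.
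\end{enumerate}

\begin{lem}\label{webs}
\begin{enumerate}[(i)]
\item Let $\mathcal R$ be a rectangle with sides $s$ and $\theta s$, where $\theta\le1$, and let $j=s/L(1/\ep)$. With probability at least $1-Ce^{-cj}$, a web in $G_{1+\ep}[\mathcal R^{\theta s}]$ of cost at most $Cj(1+\ep)^\al$ crosses $\mathcal R$ lengthwise. The constants depend only on $\theta$.
\item Let $L=L(\al)$. There is an event determined by $\cP\cap B(0,2uL)$, of probability at least $1-Ce^{-cu}$, on which the following hold. The annulus $A(uL,3uL/2)$ contains a web of cost at most $C_1u$ that separates its boundary circles, which we call a \emph{ring}. Every path from $B(0,uL)$ to $B(0,3uL/2)^c$ costs at least $cu$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $j$ and $u$ are large. Align the grid $t\Z^2$ with $\mathcal R$, and call a site good if the event of Lemma \ref{cheap} holds around it. Cycles around neighbouring good sites intersect. Applying (T5) to a slightly longer and narrower rectangle proves (i). A bounded number of rectangles, with $\ep=1/\al$, gives the ring.

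For the last claim, take $t=K'L$ with $K'$ a large constant, and call $x\in t\Z^2$ good if $\mathsf V_{1-1/\al}(x,t)$ holds. By Proposition \ref{kesten} and (T5), with the required probability every curve across the annulus meets at least $cu$ good cells. For each such cell $x$, a path has an edge longer than $1-1/\al$ that meets $B(x,3t/2)$. Such an edge $e$ costs at least $1/4$, so it meets at most $C(1+|e|)\le C'|e|^\al$ of these discs. The total cost is thus at least $cu$.
\end{proof}

\subsection{The main results}

\begin{proof}[Proof of Theorem \ref{mu} and Proposition \ref{shape}]
We measure lengths in units of $L=L(\al)$ and leave costs unchanged. Put $u=\log^2k$ and $s=u\sqrt k$. Let $\mathcal G$ be the event that Lemma \ref{webs}(ii) holds around every point of $u\Z^2\cap B(0,k^2)$. Then $\P(\mathcal G^c)\le e^{-cu}$. On $\mathcal G$, rings of neighbouring grid points intersect. The \emph{ring of} a point means that of the closest grid point.

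\smallskip\emph{Step 1: an auxiliary distance.} Let $H$ be a large absolute constant. An \emph{itinerary} is a sequence of steps of length at most $u$. Each step is either an edge between points of $\cP$, with its usual cost, or a \emph{jump} between arbitrary points of the plane, with cost $Hu$. Let $\tau(x,y)$ be the infimum cost of an itinerary from $x$ to $y$. It satisfies the triangle inequality and $\tau(x,y)\le H(|x-y|+u)$. An edge of length $v>u\ge2H$ costs at least $v^2\ge H(v+u)$. Hence
\begin{equation}\label{low}
\text{every path from $p$ to $q$ costs at least }\tau(p,q).
\end{equation}

Work on $\mathcal G$. Let $x,y\in B(0,10k)$ and take an itinerary of cost at most $\tau(x,y)+1$. Cut it each time it has moved $5u$ away from the previous cut. A complete piece starting in $B(0,k^2/2)$ contains a jump or crosses one of the annuli, so it costs at least $cu$. Thus the itinerary stays in $B(0,Ck)$ and visits at most $Ck/u$ cells of the grid.

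\smallskip\emph{Step 2: removing the jumps.} We claim that on $\mathcal G$
\begin{equation}\label{up}
\text{some path from $B(x,3u)$ to $B(y,3u)$ costs at most }\tau(x,y)+Cu.
\end{equation}
Call a maximal run of edges of the itinerary \emph{long} if its ends are at least $20u$ apart. The first edge of a long run that meets the ring of its start comes strictly before the last edge that meets the ring of its end. By (S1), the two rings are joined at the cost of the run plus $2C_1u$.

The rest of the itinerary consists of stretches without long runs. The ends of a stretch with $j$ jumps are at most $21(j+1)u$ apart. By (S2), any two vertices of their rings are joined at cost at most $C_2(j+1)u$, where $C_2$ does not depend on $H$. A stretch between two long runs has $j\ge1$. If $H\ge2C_1+2C_2$, its jumps pay for its replacement and for the splicing of one long run. The first and last stretches add at most $Cu$. This proves \eqref{up}.

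\smallskip\emph{Step 3: concentration.} Suppose the configuration is changed in one cell. We repair an itinerary by replacing the part from just before its first visit to the cell until just after its last visit by at most four jumps. Changing $j$ of the visited cells thus adds at most $4Hju$ to the cost. The events $\mathcal G\cap\{\tau(x,y)\le a\}$ and $\mathcal G\cap\{\tau(x,y)\ge a+s\}$ depend on finitely many cells. By Step 1 and (T4), the product of their probabilities is at most $\exp(-cs^2/uk)=e^{-cu}$.

Let $g(t)$ be the smallest median of $\tau(x,y)$ when $|x-y|=t$. It depends only on $t$, by isotropy, and $|g(t)-g(t')|\le Hu$ when $|t-t'|\le u$. A union bound over integer points shows that, with probability at least $1-e^{-cu}$, $\mathcal G$ holds and
\begin{equation}\label{conc}
|\tau(x,y)-g(|x-y|)|\le2s\qquad\text{for all }x,y\in B(0,9k).
\end{equation}

\smallskip\emph{Step 4: linearity.} Fix a configuration satisfying \eqref{conc}, and let $|y|=t_1+t_2\le4k$. The triangle inequality gives $g(t_1+t_2)\le g(t_1)+g(t_2)+6s$. On a nearly optimal itinerary from $0$ to $y$, let $z$ be the first point with $|z|\ge t_1-u$, and $z'$ the last with $|z'-y|\ge t_2-u$. Then $|z|\le t_1$, $|z'-y|\le t_2$, and $z$ comes no later than $z'$. Hence $g(t_1+t_2)\ge g(t_1)+g(t_2)-7s$.

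Put $m_k=g(4k)/4k\le2H$ and $\psi(t)=g(t)-m_kt$, and let $M=\sup_{[0,4k]}|\psi|$. For $t\le2k$, comparison with $2t$ gives $|\psi(t)|\le(M+7s)/2$. For $t\ge2k$, we have $|\psi(t)|\le|\psi(4k-t)|+7s$. Thus $M\le21s$. With \eqref{low}--\eqref{conc}, this proves the cost bounds of Proposition \ref{shape}, with slope $m_k$.

These bounds hold simultaneously for $k$ and for any given $k'\in[k,2k]$ with positive probability. So $|m_k-m_{k'}|\le Cs/k$. Summing over dyadic scales, $m_k$ has a limit $m_\infty$, and $|m_k-m_\infty|\le Cs/k$. The cost bounds therefore hold with slope $m_\infty$.

For fixed $\al$, extending the path in (ii) to the points of $\cP$ closest to $x$ and $y$ costs at most $2(6uL)^\al=o(k)$. So $m_\infty$ is the time constant in the present units, that is, $m_\infty=mL$. We have $m_\infty\le2H$, and the last claim of Lemma \ref{webs}(ii), at scale $k/2$, gives $m_\infty\ge c$. This proves Theorem \ref{mu}.

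Finally, the path in (ii) costs at most $Ck$, so its edges are shorter than $C\sqrt k$. Suppose it has a vertex farther than $k^{4/5}$ from $[x,y]$. The first such vertex $z$ lies in $B(0,2k)$ and satisfies $|x-z|+|z-y|\ge|x-y|+ck^{3/5}$. Applying (i) to the two halves of the path gives a contradiction for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Dilate the square by $\ell=\sqrt{n/\lambda_c}$ and put $T=\ell^\al D_n$. Let $U$ occupy a fraction $p\le1/2$ of the dilated square. The law of $\ell Q_n\cap U$ has a density with respect to that of $\cP\cap U$. On configurations with $j$ points, this density is
\[
\P(\mathrm{Poi}(n-np)=n-j)\big/\P(\mathrm{Poi}(n)=n).
\]
It is at most $C$, and for large $n$ it is at least $c(M)$ when $|j-np|\le M\sqrt n$. So for events in $U$, upper bounds transfer from $\cP$ to $\ell Q_n$ up to a constant, and probabilities that are bounded below remain so.

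Let $\mathcal R$ be a thin rectangle whose short sides lie in the interiors of $\ell W_1$ and $\ell W_2$. For $1/\al\le\ep\le1/2$, Lemma \ref{webs}(i) and (S2) give
\begin{equation}\label{tail}
\P\big(T>Cj(1+\ep)^\al\big)\le Ce^{-cj},\qquad j=\ell/L(1/\ep).
\end{equation}

(a) The bound $k\ge c'\al_n^*/\al$ follows from Proposition \ref{reg}. In particular $k$ is large, and $\al\le CL(\al)\le C\ell/k$. The ratio in the statement is $Y=T/(m\ell\dist(W_1,W_2))$, and $m\ell\asymp k$.

Put $\eta=\sqrt k/\ell$. Outside an event of probability $2e^{-ck}$, $\ell Q_n$ lies between the restrictions to the square of two Poisson processes of intensities $\lambda_c(1\pm\eta)$. These are dilates of $\cP$, and the dilation changes costs by a factor $1+O(\al\eta)=1+O(k^{-1/2})$. Apply Proposition \ref{shape}, with a constant multiple of $k$, using (i) for the larger process and (ii) for the smaller. The path in (ii) stays in the square. We obtain
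\[
\P\big(|Y-1|>Ck^{-1/2}\log^2k\big)\le e^{-c\log^2k}.
\]
By Cauchy--Schwarz, both bounds in (a) follow once we show that $\E Y^4\le C$.

For $1\le v\le\al/2$, take $\ep=v/\al$ in \eqref{tail}. Proposition \ref{reg} gives $cvk\le j\le Cv^{1/\beta}k$, so
\[
\P(Y>Cv^{1/\beta}e^v)\le Ce^{-cvk}.
\]
Let $E$ be the event on the left for $v=\al/2$. Summing over $v$ gives $\E[Y^4;E^c]\le C$. Also $\P(E)\le Ce^{-c\ell}$, since $j\asymp\ell$ when $\ep=1/2$.

On $E$ a crude bound suffices. For a large constant $r_1$, we claim that
\[
\P(T>C\ell r^\al)\le Ce^{-c\ell r},\qquad r\ge r_1.
\]
For $r\le c\ell$, tile $\mathcal R$ by cells of side about $r/3$. Any $i$ given cells are empty with probability at most $e^{-cir^2}$. So the Peierls count in (T5) gives a crossing by at most $C\ell$ non-empty cells, with the stated probability. The range $c\ell\le r\le2\ell$ follows by monotonicity, and $T\le(2\ell)^\al$ always. Since $\al\le C\ell/k$, the claim yields $\E T^8\le C\ell^8e^{C\al}$. Hence $\E[Y^4;E]\le C\ell^4e^{C\al-c\ell}\le C$.

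(b), (c) Let $\omega=\al/\al_n^*\ge\omega_0>0$. For fixed $v\ge1$ and large $n$, Proposition \ref{reg} gives $cv\le\ell/L(\al_n^*/v)\le Cv^{1/\beta}$. Given $\delta>0$, by \eqref{tail} we can fix $v\ge\max(1,1/\omega_0)$ such that, for large $n$,
\[
\P(T>t_n)\le\delta,\qquad t_n=C(v)(1+v/\al_n^*)^\al.
\]
Now let $v'>v$. Take a circle in the open square that separates $W_1$ from $W_2$, and dilate it by $\ell$. Impose $\Ct_t$ along it at level $1+v'/\al_n^*$, with $t=c(v')\ell$. By Proposition \ref{kesten}(i) and the Harris inequality, this has probability bounded below. On this event, every path from $\ell W_1$ to $\ell W_2$ has an edge longer than $1+v'/\al_n^*$. Both discs contain sample points with probability tending to one. Hence, for large $n$,
\[
\P\big(T\ge t_n\,e^{\omega(v'-v)/2}/C(v)\big)\ge p(v')>0.
\]

For (b), take $\delta=1/2$ and $v'$ so large that $\P(T\ge4t_n)\ge p(v')$. If $b\ge2t_n$, then $T\le b/2$ with probability at least $1/2$. Otherwise $T\ge2b$ with probability at least $p(v')$.

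For (c), take $v'=v+1$. As $\omega\to\infty$, eventually $\E T\ge2t_n$. Since $\E T\le t_n+(\delta\,\E T^2)^{1/2}$, we get $\E T^2\ge(\E T)^2/4\delta$, and $\delta$ is arbitrary.

The stated equivalence follows from (a), and from (b) applied along subsequences with $b=\E D_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{surface}]
Put $h=n^{-\delta/4}/\al$, so that $\rho=n^{-\delta/4}h$. Let
\[
w(x)=\mu(\al,2)(nf(x))^{(1-\al)/2},\qquad \bar D=\mu(\al,2)\,n^{(1-\al)/2}D_\al^2.
\]
Then $\bar D$ is the length metric with weight $w$.

Fix $z\in\M$ and project $\M\cap B(z,30h)$ onto the tangent plane at $z$. On this set, $w$ varies by a factor $1+O(\al h)=1+o(1)$. The projection changes costs by a factor $1+O(\al h^2)$. Outside an event of probability $2e^{-cnh^2}$, the projected sample lies, in the disc of radius $20h$, between Poisson processes of intensities $nf(z)(1\pm Ch)$. Their time constants are $(1+o(1))w(z)$, and $nh^2\ge n^{3\delta/2}$.

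After dilation, the length $10h$ becomes $kL(\al)$ with $k\ge cn^{3\delta/4}$. Apply Proposition \ref{shape} with this $k$, and Lemma \ref{webs}(ii) at radius $2\rho$, where $u\ge cn^{\delta/2}$. Take a union bound over $z$ in a $\rho/10$-net of $\M$, which has polynomial size. By Theorem \ref{mu} and Borel--Cantelli, the following hold uniformly, almost surely, for large $n$.
\begin{enumerate}
\item A path from $p$ to $q$ inside $B(p,3h)$ costs at least $w(p)(|p-q|-o(h))$.
\item If $|x-y|\le2h$, some path from $B(x,\rho)$ to $B(y,\rho)$ inside $B(x,3h)$, with edges of length $o(\rho)$, costs at most $w(x)(|x-y|+o(h))$.
\item Each $x\in\M$ has a set of edges in $B(x,4\rho)$, of cost $O(w(x)\rho)$, whose projection on a nearby tangent plane is a ring surrounding that of $\M\cap B(x,\rho)$.
\end{enumerate}

For the upper bound, cut a nearly optimal curve from $x$ to $y$ at its successive exits from balls of radius $h$. Dropping the last cut if necessary, we get points $x=x_0,\dots,x_N=y$ with gaps in $[h/2,2h]$. Join consecutive balls by (2). At each intermediate $x_i$, splice the two paths through the ring in (3), using (S1) and (S2) in the projection. The total cost is at most
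\[
(1+o(1))\sum_iw(x_i)|x_{i+1}-x_i|\le(1+o(1))\bar D(x,y).
\]

For the lower bound, note that by (2) every ball of radius $\rho$ centred on $\M$ contains a sample point. An edge of length $v\ge\rho$ can thus be replaced by at most $Cv/\rho$ edges of length at most $3\rho$, along a geodesic of $\M$. Since $\al\ge2$, an optimal path has edges of length $O(\rho)=o(h)$. Cut an optimal path from $B(x,\rho)$ to $B(y,\rho)$ at its start $p_0$ and at its successive exits $p_1,\dots,p_N$ from balls of radius $h$. By (1), its cost is at least
\[
(1-o(1))\sum_{i<N}\bar D(p_i,p_{i+1})\ge(1-o(1))\big(\bar D(x,y)-Ch(w(x)+w(y))\big).
\]
The weight $w$ varies by a bounded factor on balls of radius $\delta/\al$, so $\bar D(x,y)\ge c(w(x)+w(y))/\al$. Since $\al h\to0$, the error term is negligible.
\end{proof}

\end{document}
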